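# The Price of Layer-Wise Rank Selection for Model Compression: Tight Bounds on the Number of Loss Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing a neural network by truncated singular value decomposition (SVD) requires a rank for every layer. Guo and Yu choose these ranks independently, through a binary search on one shared threshold, so that the training loss stays within a tolerance. Their search needs few loss evaluations, but it has no guarantee on model size. We determine how far it can be improved by any randomized method that knows the weights and accesses the data only through the losses of truncated models. The benchmark is the smallest model that meets the tolerance and continues to meet it when ranks are increased. For $L\ge2$ layers, a ratio $1<\alpha\le L$, and a width bound $d\ge10L^3\alpha/(\alpha-1)$, coming within a factor $\alpha$ of this benchmark takes
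$$\Theta\Big(\Big(\frac{\alpha}{\alpha-1}\Big)^{L-1}+\log\log d\Big)$$
evaluations in the worst case, with absolute constants. The lower bound holds for one fixed ReLU network with an uncompressed output head, a single training example, and a loss that never increases with rank. The upper bound holds for every network and uses random restarts of an independent rule. We also show that the shared threshold can miss the benchmark by a factor of $d/6$.

## 1 Introduction

Low-rank compression replaces each weight matrix by its leading singular components. The main difficulty is choosing the ranks. A network with $L$ layers of width $d$ has up to $d^L$ rank vectors, and measuring the loss of each one takes a pass over the data.

[Guo and Yu, 2025] divide rank selection methods into *dependent* ones, in which the choice for a layer responds to the choices for other layers, and *independent* ones, which are cheaper. Their own method is independent. It keeps, in every layer, the singular values with $\sigma_i/\sigma_1\ge\delta$, and it tunes $\delta$ by binary search until the loss error is below a tolerance $\epsilon$. This search is repeated after each training round.

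Their theorems show that a small enough $\delta$ meets the tolerance. Two questions remain. First, how much larger than necessary can the selected model be? Second, how much could any other search, independent or dependent, gain from more loss evaluations? We answer both in the worst case, as summarized in Table 1.

| Approach | Choices per layer | Size relative to the optimum | Evaluations |
|---|---|---|---|
| [Guo and Yu, 2025] | Any rank | At least $d/6$ in the worst case (Theorem 3) | $O(\log(1/\Delta\delta))$ for precision $\Delta\delta$ |
| [Esmer *et al.*, 2022] | Two | At most $\alpha$ | $\big(1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\big)^L$, tight up to $\mathrm{poly}(L)$ |
| This paper | Any rank | At most $\alpha$ | $\big(\frac{\alpha}{\alpha-1}\big)^{L-1}+\log\log d$, tight up to a constant |

*Table 1: Worst-case guarantees. The second row concerns abstract monotone subset problems. The last row assumes $1<\alpha\le L$, and its tightness assumes $d\ge10L^3\alpha/(\alpha-1)$.*

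Our contributions are the following.

- We prove the lower bound in the last row of Table 1 for all adaptive randomized searches that access the data through loss evaluations. It holds even if they also receive the derivatives of the loss at each evaluated model.
- We match it with a search over randomly drawn independent rules. In this range, dependent selection therefore saves at most a constant factor in the worst-case number of evaluations.
- We show that the shared threshold has worst-case ratio $\Theta(d)$. For $d\ge10L^3$, the best single independent rule has a ratio between $L-1$ and $L$.

## 2 Related Work

### 2.1 Rank Selection

Ranks have been selected by beam search [Eo *et al.*, 2021], reinforcement learning [Cheng *et al.*, 2020], and Bayesian optimization [Kim *et al.*, 2020]. Our lower bound applies to each of these strategies when it is run on plain SVD truncation with loss values as feedback. [Liebenwein *et al.*, 2021] minimized the largest relative error over the layers, a criterion close to that of [Guo and Yu, 2025]. More recently, [Thoma *et al.*, 2026] optimized a calibrated additive surrogate by integer programming, and reported that simply summing layer-wise errors underestimates the true degradation. We make no additivity assumption. We know of no earlier tight bound on the number of evaluations that rank selection needs.

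### 2.2 Monotone Search and Covering

The closest result is Theorem 5.1 of [Esmer *et al.*, 2022]. It concerns approximating the smallest set in an upward-closed family of subsets of an $L$-element set by membership queries, and it gives the second row of Table 1. We use the same kind of adversary, which plants one cheap solution and accepts all expensive ones. Allowing many ranks per layer changes the answer. At $\alpha=2$ the base rises from $1.25$ to $2$. As $\alpha\to1$, their base tends to $2$ and ours is unbounded. Our bounds also lose no polynomial factor, so they remain informative for polynomial budgets. For convex feasible sets, in contrast, the membership complexity is polynomial in the dimension; see [Vempala, 2026].

Searching in random directions is familiar from multi-objective optimization [Golovin and Zhang, 2020]. The volume computation in our upper bound is the fractional form of the covering bound of [Rogers and Zong, 1997]; see [Artstein-Avidan and Slomka, 2015]. Our Theorem 2 shows that this bound is tight up to an absolute constant when a simplex is covered by negative homothetic copies. Its proof starts from a mixture of a point mass and an exponential law, which is the capacity-achieving input of the additive exponential noise channel [Verdú, 1996].

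## 3 Preliminaries

### 3.1 Problem Formulation

Following [Guo and Yu, 2025], a network computes $X^l=a^l(W^lX^{l-1})$ for $l=1,\dots,L$. The activations $a^l$ are Lipschitz maps with $a^l(0)=0$. The matrix $W^l\in\mathbb R^{d_l\times d_{l-1}}$ has rank $r_l\ge1$, and all $d_l\le d$. Inequalities between vectors are coordinate-wise, and $|x|$ denotes the sum of the coordinates of a nonnegative vector $x$.

A *rank vector* is an integer vector $k$ with $\mathbf 1\le k\le r$. Let $\mathcal L(k)$ be the training loss after each $W^l$ is replaced by its rank-$k_l$ truncated SVD, with ties broken in any fixed way. The size of this model is
$$c(k)=\sum_{l=1}^Lc_l(k_l),\qquad c_l(i)=\min\{d_ld_{l-1},\ i(d_l+d_{l-1})\}.$$
This is the numerator of the compression ratio used by Guo and Yu. Note that $c(r)\le d\,c(\mathbf 1)$.

We call $k$ *feasible* if its loss error $|\mathcal L(k)-\mathcal L(r)|$ is below $\epsilon$, and *stable* if every rank vector $k'\ge k$ is feasible. Let $\mathrm{OPT}$ be the least size of a stable vector. A feasible $k$ with $c(k)\le\alpha\,\mathrm{OPT}$ is *$\alpha$-optimal*.

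Every vector certified by the loss bounds of Guo and Yu is stable, because their spectral condition is preserved when ranks increase. An instance is *monotone* if the loss error is nonincreasing in each rank. In that case, $\mathrm{OPT}$ is simply the least feasible size. Section 5.3 explains why stability is needed otherwise.

### 3.2 Search Strategies

A *search* knows the weights, the activations, the loss function, $\epsilon$, and $\mathcal L(r)$. It learns about the data only by *evaluations*, each of which returns $\mathcal L(k)$ exactly for a chosen $k$. It may be adaptive and randomized, and its computation is unrestricted. It *achieves ratio $\alpha$* on a class of instances if, on each of them, it returns an $\alpha$-optimal vector with probability at least $2/3$.

An *independent rule* is a totally ordered family of rank vectors chosen without looking at the data. Equivalently, each rank is a monotone function of one shared scalar. The threshold rule of Guo and Yu is an example.

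### 3.3 A Density Bound

We use one external result, which follows from theorems of Rogozin and Ball.

**Fact 1** ([Rudelson and Vershynin, 2015, Theorem 1.2]). *If $K\ge1$ independent real random variables have densities bounded by $D$, then their sum has a density bounded by $\sqrt2D/\sqrt K$.*

## 4 Our Approach

### 4.1 A Theoretical Analysis of the Number of Loss Evaluations

**Theorem 1** (The evaluation complexity of rank selection). *Let $L\ge2$, $1<\alpha\le L$, and $N=(\alpha/(\alpha-1))^{L-1}$.*

*(a) For $d\ge4$, Algorithm 1 achieves ratio $\alpha$ on all instances with at most $36N+\log_2\log_2d+2$ evaluations.*

*(b) Let $d\ge10L^3\alpha/(\alpha-1)$ and $0<\epsilon\le1/3$. There is a network of $L$ ReLU layers of width $d$, followed by a fixed ReLU head that is treated as part of $a^L$, with the following property. If a search makes at most $Q$ evaluations and achieves ratio $\alpha$ on all monotone one-example instances of this network, then*
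$$Q\ge\max\Big\{1,\ \frac{N}{5\cdot10^5},\ \log_2\log_2d-6\Big\}.$$
*This holds for the regression loss $\|z-y\|_2$ and, with a two-class output, for the cross-entropy loss. It remains true if each evaluation also returns all derivatives of the loss with respect to the $L$ weight matrices at the evaluated model.*

The number $N$ comes from a game on the simplex $\Delta=\{x\in\mathbb R^L_{\ge0}:|x|=1\}$. One player hides a vector $x\in\Delta$ of layer-wise needs. The other divides a budget $\beta>1$ among the layers and wins if every need is met. The next theorem determines the value of this game up to a constant.

**Theorem 2** (The probability of meeting hidden layer-wise needs). *Let $L\ge2$ and $\beta>1$.*

*(a) If $w$ is uniform on $\Delta$, then $\Pr(x\le\beta w)=(1-1/\beta)^{L-1}$ for every $x\in\Delta$.*

*(b) There is a random vector $X\in\Delta$ such that, for every $y\ge0$ with $|y|\le\beta$,*
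$$\Pr(X\le y)\le C_0(1-1/\beta)^{L-1},\qquad C_0=54000.$$

A change of measure will give the exponential rate in (b). The following lemma removes the remaining polynomial factor. It is uniform in the caps $u_l$, which the opponent controls.

**Lemma 1** (Anti-concentration of capped exponentials). *Let $Z_1,\dots,Z_L$ be independent exponential variables of mean one, let $u\in\mathbb R^L_{\ge0}$, and put $V=\sum_l\min(u_l,Z_l)$. Let $0<s\le8L$, and let $A\subset[s,\infty)$ be an interval of length $\ell$ that does not contain $|u|$. Then*
$$\Pr(V\in A)\le52\,L\,\ell\,s^{-3/2}.$$

*Proof.* If $V\in A$, then $Z_l<u_l$ for some $l$. Take a union bound over $l$ and condition on the other variables. This shows:

$(*)$ Under any law for which the $Z_l$ are independent and each has density at most $1$ on $[0,u_l)$, the event $V\in A$ has probability at most $L\ell$.

Put $m=\sum_l(1-e^{-u_l})$.

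*Case 1: $m\le s/2$.* We have
$$\mathbb E\,e^{\min(u_l,Z_l)/4}=1+\tfrac13\big(1-e^{-3u_l/4}\big)\le\exp\big(\tfrac13(1-e^{-u_l})\big),$$
so $\mathbb E\,e^{V/4}\le e^{s/6}$. Reweight the law by $e^{V/4}/\mathbb E\,e^{V/4}$. The $Z_l$ remain independent, and the density of $Z_l$ at $z<u_l$ is at most $e^{-3z/4}\le1$. By $(*)$,
$$\Pr(V\in A)\le e^{-s/4}e^{s/6}L\ell\le18\,L\ell s^{-3/2}.$$
The last step uses $s^{3/2}e^{-s/12}\le(18/e)^{3/2}<18$.

*Case 2: $m>s/2$.* Put $h=s/(4L)\le2$ and $u_l'=h\lfloor u_l/h\rfloor$. Let $J=\{l:Z_l<u'_l\}$, and let $K$ be its cardinality. Since $1-e^{-t}$ is $1$-Lipschitz for $t\ge0$, we have $\mathbb EK\ge m-Lh\ge s/4$. As $K$ is a sum of independent indicators, $\mathbb E\,t^K\le e^{-(1-t)s/4}$ for $0\le t\le1$. Hence
$$\Pr(K=0)\le e^{-s/4},\qquad \mathbb E\frac1{K+1}=\int_0^1\mathbb E\,t^K\,dt\le\frac4s.$$
Since $1/K\le2/(K+1)$ for $K\ge1$, the Cauchy–Schwarz inequality gives $\mathbb E[K^{-1/2};K\ge1]\le\sqrt{8/s}$.

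Write $Z_l=h\lfloor Z_l/h\rfloor+U_l$. The remainders $U_l$ are independent of each other and of the integer parts. Their densities are at most $1/(1-e^{-h})\le3/h$. Condition on the integer parts, which determine $J$, and on the $U_l$ with $l\notin J$. Then $V$ is a constant plus $\sum_{l\in J}U_l$. By Fact 1,
$$\Pr(V\in A,\ K\ge1)\le\frac{3\sqrt2\,\ell}{h}\sqrt{\frac8s}=48\,L\ell s^{-3/2}.$$
Given $K=0$, the variables $Z_l-u_l'$ are independent exponentials of mean one. By $(*)$,
$$\Pr(V\in A,\ K=0)\le e^{-s/4}L\ell\le4\,L\ell s^{-3/2}.$$
Adding the two bounds finishes the proof. ∎

*Proof of Theorem 2.* For (a), the set $\{w\in\Delta:\beta w\ge x\}$ equals $x/\beta+(1-1/\beta)\Delta$, and $\Delta$ has dimension $L-1$.

For (b), put $p=1/\beta$, $q=1-p$, $\theta=p/q$, and $\tau=pL$. If $\tau\le1$, then $q^{L-1}\ge1/e$ and any $X$ will do. Assume $\tau>1$. Let $\xi_1,\dots,\xi_L$ be independent, each equal to $0$ with probability $q$ and otherwise exponential with mean one.

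*Step 1: fixing the total.* The sum $|\xi|$ has mean $\tau$ and variance at most $2\tau$. The inequalities of Cantelli and Chebyshev give
$$\Pr\big(|\xi|\le\tau-\tfrac12\sqrt\tau\big)\le\tfrac89,\qquad\Pr\big(|\xi|>\tau+6\sqrt\tau\big)\le\tfrac1{18}.$$
The window between these two values thus has probability at least $1/18$. Starting at its left end, cover it by at most $7.5\sqrt\tau/q$ consecutive intervals of length $q$. One of them, $I=(s-q,s]$, satisfies
$$\Pr(|\xi|\in I)\ge\frac{q}{135\sqrt\tau},\qquad \frac\tau2\le s-q<s\le8\tau\le8L.\tag{1}$$
Let $X$ have the law of $\xi/|\xi|$ given $|\xi|\in I$. On this event $\xi/|\xi|\ge\xi/s$. After rescaling and enlarging $y$, it therefore suffices to bound $\Pr(\xi\le y\mid|\xi|\in I)$ when $y\ge0$ and $|y|=\beta s$.

*Step 2: changing the measure.* With $Z_l$ as in Lemma 1, put $\tilde\xi_l=y_l-\min(y_l,Z_l/\theta)$. This variable has an atom of mass $e^{-\theta y_l}$ at $0$ and density $\theta e^{\theta(x-y_l)}$ on $(0,y_l]$. Multiply its law by $q\,e^{\theta y_l-x/q}$. Since $1/q=1+\theta$, the result has an atom of mass $q$ at $0$ and density $pe^{-x}$ on $(0,y_l]$. This is the law of $\xi_l$ restricted to $[0,y_l]$. Taking products and using $\theta|y|=s/q$, we obtain
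$$\Pr(\xi\le y,\ |\xi|\in I)=q^L\,\mathbb E\big[e^{(s-|\tilde\xi|)/q};\ |\tilde\xi|\in I\big]\le e\,q^L\Pr(|\tilde\xi|\in I).\tag{2}$$

*Step 3: applying Lemma 1.* Take $u=\theta y$. Then $V=s/q-\theta|\tilde\xi|$, so $|\tilde\xi|\in I$ exactly when $V\in[s,s+p)$. This interval does not contain $|u|=s+sp/q$, because $s>q$. Lemma 1 gives $\Pr(|\tilde\xi|\in I)\le52\,\tau s^{-3/2}$. Together with (1) and (2),
$$\Pr(\xi\le y\mid|\xi|\in I)\le e\cdot52\cdot135\,(\tau/s)^{3/2}q^{L-1}\le54000\,q^{L-1},$$
since $\tau/s\le2$. ∎

### 4.2 Independent Rank Selection with Random Layer Budgets

Our search gives layer $l$ a share $w_l$ of a total budget $t$. Each layer then takes the largest rank it can afford, as in Algorithm 2. For fixed $w$, this is an independent rule with shared scalar $t$. Algorithm 1 first finds a rough scale with equal shares. It then lowers the budget in small steps, drawing new shares whenever a test fails.

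> **Algorithm 1: Rank Selection by Random Restarts**
>
> **Input:** weights, tolerance $\epsilon$, ratio $\alpha$. **Output:** a feasible rank vector.
>
> 1. Set $\mathit{lo}=-1$ and $\mathit{hi}=\lceil\log_2d\rceil$.
> 2. While $\mathit{hi}-\mathit{lo}>1$, let $i=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$. If `Test`$(\mathbf 1/L,\,2^ic(\mathbf 1))$ passes, set $\mathit{hi}=i$. Otherwise set $\mathit{lo}=i$.
> 3. Set $B=2^{\mathit{hi}}c(\mathbf 1)$, $\gamma=\frac{\alpha-1}{2L}$, and $G=\big\lceil\frac{\ln(2L/\alpha)}{\ln(1+\gamma)}\big\rceil$. Write $t_i=B(1+\gamma)^{-i}$, and set $i=0$.
> 4. Repeat $\lceil3N\rceil$ times: draw $w$ uniformly from $\Delta$, and increase $i$ by one for as long as $i<G$ and `Test`$(w,t_{i+1})$ passes.
> 5. Return the vector of least size among $r$ and all vectors that passed a test.

> **Algorithm 2:** `Test`$(w,t)$
>
> 1. If $t\ge c(r)$, pass with the vector $r$.
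> 2. If $c_l(1)>tw_l$ for some $l$, fail.
> 3. Set $k_l=\max\{i\le r_l:c_l(i)\le tw_l\}$ for each $l$. Evaluate $\mathcal L(k)$. Pass with $k$ if it is feasible, and fail otherwise.

*Proof of Theorem 1(a).* Fix a stable vector $k^*$ of size $\mathrm{OPT}$, and let $x^*_l=c_l(k^*_l)$. The test has two properties.

- (P1) A vector that passes `Test`$(w,t)$ is feasible and has size at most $t$.
- (P2) If $tw\ge x^*$, then `Test`$(w,t)$ passes, because its candidate is at least $k^*$.

By (P1), a test with budget $c(\mathbf 1)/2$ fails. Also $c(r)\le2^{\lceil\log_2d\rceil}c(\mathbf 1)$. So after Step 2 we hold a feasible vector of size at most $B$, and `Test`$(\mathbf 1/L,B/2)$ fails. By (P2),
$$B<2L\max_lx_l^*\le2L\cdot\mathrm{OPT}.\tag{3}$$
Hence $t_G<\alpha\,\mathrm{OPT}$. Let $i^*\le G$ be the least index $i\ge 0$ with $t_{i}\le\alpha\,\mathrm{OPT}$. If $i^*=0$, we are done. Otherwise $t_{i^*}>\alpha\,\mathrm{OPT}/(1+\gamma)>\mathrm{OPT}$, and Theorem 2(a) gives
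$$\Pr(t_{i^*}w\ge x^*)\ge\Big(1-\frac{1+\gamma}{\alpha}\Big)^{L-1}=\frac1N\Big(1-\frac1{2L}\Big)^{L-1}\ge\frac1{2N}.$$
Some round draws such a $w$ with probability at least $1-e^{-3/2}>2/3$. By (P2), that round ends with $i\ge i^*$. By (P1), the output is then $\alpha$-optimal.

It remains to count evaluations. Step 2 makes at most $\lceil\log_2(\lceil\log_2d\rceil+1)\rceil\le\log_2\log_2d+2$ tests. Step 4 makes at most $\lceil3N\rceil$ failing tests and at most $G$ passing tests.

Put $v=(L-1)/(\alpha-1)$. Then $v\ge L/\alpha\ge1$ and $N\ge1+v\ge2$. From $\ln(1+\gamma)\ge\gamma/2$ we get $G\le1+8v\ln(2L/\alpha)$. If $L=2$, this is at most $1+12N$. If $L\ge3$, the binomial theorem gives $N\ge\binom{L-1}{2}(\alpha-1)^{-2}\ge v^2/4$, so
$$G\le1+8v\ln(2v)\le1+8v^2\le1+32N.$$
Thus Step 4 makes at most $35N+2\le36N$ tests. ∎

### 4.3 The Matching Lower Bound: A Network That Counts Its Own Ranks

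We now realize the game of Theorem 2 by SVD truncation. The weights are public, and the layer-wise needs are hidden in one training input. For $L\ge2$ and $d\ge10L^3$, put
$$b=L+2,\qquad n=\lfloor d/2\rfloor-b\ge d/4.$$
For a rank vector $k$, write $j=k-b\mathbf 1$.

**Lemma 2** (A fixed network with hidden rank requirements). *There is a network as described in Theorem 1(b), with all $r_l=b+n$ and $c(k)=2d|k|$, that has the following property. For every $x\in\{0,\dots,n\}^L$ and $T\in\{0,\dots,d^2\}$, there is a training example for which the loss error is zero if*
$$j\ge0\quad\text{and}\quad\big(j\ge x\ \text{ or }\ |j|>T\big),\tag{4}$$
*and exceeds $1/3$ otherwise. The loss takes one value when (4) holds and another when it fails, and neither value depends on $(x,T)$. It is locally constant in the weights around every truncated model.*

Condition (4) is preserved when ranks increase, so all these instances are monotone.

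*Proof.* **The layers.** A state consists of a scalar $z$, registers $R=(R_0,\dots,R_L)$, probes $P\in\mathbb R^n$, and marks $M\in\mathbb R^n$. It is padded with zeros to dimension $d$. Put $\lambda=1+1/L$ and $\omega_i=i/d^2$ for $1\le i\le n$. The matrix $W^l$ acts by
$$z'=z,\qquad P'=\frac zd\mathbf 1,\qquad R'=\lambda R+\lambda^l\langle\omega,M\rangle\,\mathbf e_{l-1},\qquad M_i'=\frac{P_i}{i},$$
and it is followed by a ReLU. Up to permutations of its rows and columns, $W^l$ is the direct sum of a zero block and the following three blocks.

- The block $(R,M)\mapsto R'$ has $b-1$ singular values, all at least $\lambda$.
- The block $z\mapsto(z',P')$ has the singular value $\sqrt{1+n/d^2}\in(1,\lambda)$.
- The block $P\mapsto M'$ has the singular values $1,\frac12,\dots,\frac1n$.

So $r_l=b+n\le d/2$, which gives $c(k)=2d|k|$. Truncation to rank $b+j_l$ with $j_l\ge0$ keeps the first two blocks and exactly the first $j_l$ marks. Truncation to a rank below $b$ removes the second block, however ties are broken, and $z$ is zero from that layer on.

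**The input.** Take $z=1$, $P=\mathbf 1/d$, $M=0$, and
$$R_0=\frac{T+Ln-|x|}{d^3},\qquad R_l=\frac{n-x_l}{d^3}\quad(1\le l\le L).$$
Suppose $j\ge0$. The input and the truncated matrices are nonnegative, so every ReLU acts as the identity. After layer $l$, we have $z=1$, $P=\mathbf 1/d$, and $\langle\omega,M\rangle=j_l/d^3$. For $l<L$, the next layer adds this count to register $l$, apart from the common gain $\lambda$ per layer.

Define linear forms of the final state by
$$\phi_l=d^3\lambda^{-L}R_l-nz\quad(1\le l<L),\qquad\phi_L=d^3\big(\lambda^{-L}R_L+\langle\omega,M\rangle\big)-nz,$$
$$\phi_0=\sum_{l=1}^L(\phi_l+nz)-d^3\lambda^{-L}R_0.$$
These forms do not depend on $(x,T)$. When $j\ge0$, their values are $\phi_l=j_l-x_l$ for $l\ge1$, and $\phi_0=|j|-T$.

**The head.** Writing $t_+=\max(t,0)$, put
$$F=\min\Big\{z,\ \Big(z-\sum_{l=1}^L(-\phi_l)_+\Big)_++(\phi_0)_+\Big\},\qquad f=(3F-1)_+-(3F-2)_+.$$
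A ReLU network with $O(L)$ neurons computes $f$. It is Lipschitz and vanishes at the origin.

If some $j_l<0$, then $z=0$ and so $F=0$. If $j\ge0$, then $z=1$ and all the $\phi_l$ are integers. Thus $f=F=1$ when (4) holds, and $f=F=0$ otherwise. The full-rank vector has $j=n\mathbf 1\ge x$, so it satisfies (4).

For regression, use the output $f$ and the label $1$. The loss error is then $1-f$. For classification, use the logits $(f,0)$ and the first class as the label. The loss error is then $0$ or $\ln2-\ln(1+e^{-1})>1/3$. Finally, $F$ is continuous in the weights, and $f$ is constant for $F$ near $0$ and for $F$ near $1$. This proves local constancy. ∎

*Proof of Theorem 1(b).* We use the instances of Lemma 2 and measure size by $|k|$. All derivatives vanish on these instances, so they carry no information. By fixing the random choices of a search, it suffices to bound the success probability of deterministic searches on a random instance. The assumption on $d$ gives
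$$n\ge L^2(L+3)\frac{\alpha}{\alpha-1}.\tag{5}$$

*At least one evaluation.* Take $T=d^2$, so that $|j|>T$ never holds. For $x=n\mathbf 1$, only $r$ is feasible. For $x=0$, the vector $r$ is not $\alpha$-optimal, since $|r|=L(b+n)>\alpha Lb$. No output is correct for both instances, so $Q\ge1$.

*The term $N$.* Put $\zeta=L(b+1)/n$, $\beta=\alpha(1+\zeta)$, and $T=\lfloor\beta n\rfloor$. By (5), $\zeta\le(\alpha-1)/(\alpha L)$. Hence $T\le d^2$, and
$$\Big(1-\frac1\beta\Big)^{L-1}\le\Big(1-\frac{1-\zeta}{\alpha}\Big)^{L-1}=\frac1N\Big(1+\frac{\zeta}{\alpha-1}\Big)^{L-1}\le\frac eN.$$
Draw $X$ from Theorem 2(b) with this $\beta$, and set $x_l=\lceil nX_l\rceil$. Then $\mathrm{OPT}\le Lb+n+L=(1+\zeta)n$.

Call $k$ a *hit* if $j\ge x$ and $|j|\le T$. An $\alpha$-optimal vector satisfies (4) and has $|j|\le|k|\le T$, so it is a hit. If a fixed vector is a hit, then $X\le j/n$ and $|j|/n\le\beta$. By Theorem 2(b), this has probability at most $eC_0/N$.

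Now run the search against the artificial answers "feasible exactly when $j\ge0$ and $|j|>T$", stopping it if it requests more than $Q$ evaluations. Its queries and its output form a list of at most $Q+1$ vectors that does not depend on $X$. True and artificial answers differ only at hits. If the list contains no hit, the true run therefore equals the artificial run, and it fails. Hence
$$\frac23\le\frac{eC_0(Q+1)}N.$$
Since $Q+1\le2Q$, we get $Q\ge N/(3eC_0)\ge N/(5\cdot10^5)$.

*The term $\log\log d$.* Let $H$ be the number of powers of two in $[Lb,n]$. We have $n/(Lb)\ge2$ by (5). Also $n/(Lb)\ge d/(8L^2)\ge d^{1/3}/2$. So $H\ge\max\{1,\frac13\log_2d-2\}\ge\frac19\log_2d$.

Take $T=d^2$ and $x=t\,\mathbf e_l$, where $t$ is uniform among these powers of two and $l$ is an independent uniform layer. Then $\mathrm{OPT}=Lb+t\le2t$. A fixed vector $k$ is $\alpha$-optimal only if $k_l\ge t$ and $|k|\le2Lt$. For a given $t$, at most $|k|/t$ layers satisfy the first condition. Summing over powers of two, $k$ is $\alpha$-optimal with probability at most
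$$\frac1H\sum_{t\ge|k|/(2L)}\frac{|k|}{Lt}\le\frac4H.$$
Each evaluation has two possible answers, so the search has at most $2^Q$ possible outputs. Thus $2^{Q+2}/H\ge2/3$. This gives $2^Q\ge(\log_2d)/54$, and so $Q\ge\log_2\log_2d-6$. ∎

## 5 Worst-Case Performance Evaluation

### 5.1 Limits of a Single Independent Rule

The next result bounds what one independent rule can offer, however finely it is searched.

**Theorem 3** (The worst-case ratio of one independent rule). *Let $L\ge2$.*

*(a) For every $d\ge4$, there is a monotone instance with a linear network on which every feasible vector given by a shared relative threshold has size at least $(d/6)\,\mathrm{OPT}$. On any instance, every rank vector has size at most $d\cdot\mathrm{OPT}$.*

*(b) Let $d\ge10L^3$. Every independent rule for the network of Lemma 2 has a monotone instance on which all its feasible members have size at least $(L-1)\,\mathrm{OPT}$. On any instance, the equal-share rule has a feasible member of size at most $L\cdot\mathrm{OPT}$.*

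*Proof.* (a) Take $W^1=\mathrm{diag}(1,\frac12,0,\dots,0)$, and $W^l=\mathrm{diag}(\frac34,1,\frac34,\dots,\frac34)$ for $l\ge2$. Use the regression example $(\mathbf e_2,\mathbf e_2/2)$ and $\epsilon=1/3$. The loss error is $1/2$ if $k_1=1$ and zero otherwise, so $\mathrm{OPT}=2d(L+1)$.

A feasible threshold has $\delta\le1/2$, and it keeps every singular value of the other layers. The size is then at least $(L-1)d^2\ge(d/6)\,\mathrm{OPT}$. The upper bound follows from $c(r)\le d\,c(\mathbf 1)$.

(b) The members of the rule other than $r$ are totally ordered, so there is a layer $l$ in which none of them has full rank. For $x=n\,\mathbf e_l$ and $T=d^2$, none of them is feasible. Since $n\ge L^2b$, the ratio of $r$ is
$$\frac{L(b+n)}{Lb+n}\ge\frac{L}{1+1/L}\ge L-1.$$
For the upper bound, apply (P1) and (P2) with $w=\mathbf 1/L$ and $t=L\cdot\mathrm{OPT}$. ∎

By (3), the deterministic Steps 1 and 2 of Algorithm 1 already achieve ratio $2L$ with at most $\log_2\log_2d+2$ evaluations. Changing the shared scalar from a singular value threshold to a parameter budget thus removes the width from the guarantee.

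### 5.2 The Best Ratio for a Given Number of Evaluations

**Corollary 1** (The ratio attainable with a subexponential budget). *Let $L,Q\to\infty$ with $\ln Q=o(L)$ and $20L^3\le d\le2^Q$. The infimum of the ratios achievable on all instances with $Q$ evaluations is $(1+o(1))L/\ln Q$. The same holds on monotone instances.*

*Proof.* Fix $\eta\in(0,1)$ and put $\alpha_\pm=(1\pm\eta)L/\ln Q$. Both ratios tend to infinity and eventually lie in $[2,L]$, so Theorem 1 applies. The corresponding values of $N$ are $Q^{1/(1\pm\eta)+o(1)}$. Also $\log_2\log_2d\le\log_2Q$. Hence $Q$ evaluations eventually suffice for $\alpha_+$ and do not suffice for $\alpha_-$. ∎

For example, at polynomial width $d\ge20L^3$, a budget of $Ld$ evaluations is enough to try every rank of every layer separately. No search with that budget has a worst-case ratio of $o(L/\log L)$.

### 5.3 Necessity of the Stable Benchmark

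Without monotonicity, competing with the smallest *feasible* model is much more expensive. Under the assumptions of Theorem 1(b), replace $(-\phi_l)_+$ in the head by $(-\phi_l)_++(\phi_l)_+$. The condition $j\ge x$ in (4) becomes $j=x$.

Put $s=\lfloor n/2\rfloor$ and $T=\lfloor\alpha(Lb+s)\rfloor$. By (5) we have $T<Ln$, so the full-rank output is still $1$. Draw $x$ uniformly from the $\binom{s+L-1}{L-1}\ge(d/(8L))^{L-1}$ nonnegative integer vectors with $|x|=s$. Only $b\mathbf 1+x$ is feasible and within a factor $\alpha$ of the least feasible size. The argument with artificial answers gives $Q+1\ge\frac23(d/(8L))^{L-1}$. Thus no bound like Theorem 1(a) holds for that benchmark.

## 6 Final Remarks

For $1<\alpha\le L$ and $d\ge10L^3\alpha/(\alpha-1)$, we have determined the worst-case number of loss evaluations needed for $\alpha$-optimal rank selection, up to an absolute constant. The worst-case ratio of the shared-threshold search can be lowered from order $d$ to $2L$ with $O(\log\log d)$ evaluations. Further progress is expensive: ratio $2$ takes order $2^L$ evaluations, and random restarts of independent rules attain that order.

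The lower bound concerns a constructed network, and we have not optimized its constants. It does not cover methods that inspect the inputs or hidden activations, change the factorization, or retrain between evaluations. In particular, it limits each call to the rank search of Guo and Yu, and not their training procedure as a whole. A better guarantee must use such additional access or assume more about the loss than monotonicity.

## Ethical Statement

This work is mathematical and involves no human subjects or datasets.

## References

[Artstein-Avidan and Slomka, 2015] Shiri Artstein-Avidan and Boaz A. Slomka. On weighted covering numbers and the Levi–Hadwiger conjecture. *Israel Journal of Mathematics*, 209:125–155, 2015.

[Cheng *et al.*, 2020] Zhiyu Cheng, Baopu Li, Yanwen Fan, and Yingze Bao. A novel rank selection scheme in tensor ring decomposition based on reinforcement learning for deep neural networks. In *ICASSP*, pages 3292–3296, 2020.

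[Eo *et al.*, 2021] Moonjung Eo, Suhyun Kang, and Wonjong Rhee. A highly effective low-rank compression of deep neural networks with modified beam-search and modified stable rank. *arXiv:2111.15179*, 2021.

[Esmer *et al.*, 2022] Barış Can Esmer, Ariel Kulik, Dániel Marx, Daniel Neuen, and Roohani Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. *arXiv:2206.13481*, 2022.

[Golovin and Zhang, 2020] Daniel Golovin and Qiuyi Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. In *ICML*, 2020.

[Guo and Yu, 2025] Yifan Guo and Alyssa Yu. Integrating independent layer-wise rank selection with low-rank SVD training for model compression: A theory-driven approach. In *IJCAI*, 2025.

[Kim *et al.*, 2020] Taehyeon Kim, Jieun Lee, and Yoonsik Choe. Bayesian optimization-based global optimal rank selection for compression of convolutional neural networks. *IEEE Access*, 8:17605–17618, 2020.

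[Liebenwein *et al.*, 2021] Lucas Liebenwein, Alaa Maalouf, Oren Gal, Dan Feldman, and Daniela Rus. Compressing neural networks: Towards determining the optimal layer-wise decomposition. *arXiv:2107.11442*, 2021.

[Rogers and Zong, 1997] C. A. Rogers and Chuanming Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44:215–218, 1997.

[Rudelson and Vershynin, 2015] Mark Rudelson and Roman Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015(19):9594–9617, 2015.

[Thoma *et al.*, 2026] Moritz Thoma, Maximilian Groezinger, Maximilian Forstenhäusler, et al. Advancing SVD-based LLM compression via layer-wise error model search. In *ICML*, 2026. arXiv:2610.32878.

[Vempala, 2026] Santosh S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. *arXiv:2609.30215*, 2026.

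[Verdú, 1996] Sergio Verdú. The exponential distribution in information theory. *Problems of Information Transmission*, 32(1):86–95, 1996.
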